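# The Exact Price of Drift in Pure Exploration for Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Sellke showed that a good arm can be found among infinitely many, with failure probability $\delta$, on a fixed budget of order $\log(1/\delta)(\log\log(1/\delta))^2$. We determine how far their theorem extends beyond exactly stationary arms. Suppose the mean of each sample may exceed the true mean of its arm by up to $\gamma$, and let $\varepsilon>\gamma$ be the target accuracy. The fixed confidence complexity remains linear in $\log(1/\delta)$. In contrast, for every fixed $\gamma>0$ the optimal fixed budget is $(C+o(1))\log^{1+1/r}(1/\delta)$, where $r=\lceil\varepsilon/\gamma\rceil-1$ and $C$ is explicit.

We also find the optimal failure exponent, with its leading constant, when $\gamma$ vanishes at any rate with the budget $N$. The stationary order $N/\log^2N$ survives if and only if $\gamma=O(1/\log N)$. The Fisher information constant survives if and only if $\gamma=o(1/\log N)$. The lower bounds use only a known reservoir of non-increasing reward curves, while the matching algorithm tolerates adaptively chosen drift.

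## 1 Introduction

Guarantees for pure exploration usually tolerate a small bias in the rewards. If each sample is biased by at most $\gamma$, then confidence intervals widen by $\gamma$ and the dependence on the failure probability is unchanged. This matters because rewards are seldom exactly stationary. A new advertisement, for example, may enjoy a small novelty effect that later wears off.

We show that this tolerance fails for infinite-armed bandits with a fixed budget. In the stationary case, Gong and Sellke [GS23] proved that the optimal failure probability with $N$ samples is $\exp(-(c+o(1))N/\log^2N)$. The analysis of their algorithm uses exchangeability of each arm's rewards, and one might hope to strengthen the theorem by replacing exchangeability with a martingale argument. Our lower bound gives the exact limit of any such strengthening. An arbitrarily small constant drift replaces $\log^2N$ by a power of $N$, and drift of order $1/\log N$ already changes the constant $c$.

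### 1.1 Problem Formulation

Fix $0<\beta<\alpha<1$ and $\eta\in(0,1)$, and put
$$\varepsilon=\alpha-\beta,\qquad \ell=\log\frac1{1-\eta}.$$
Arms $i=1,2,\dots$ have true means $p_i$ drawn i.i.d. from a reservoir $\mu$ on $[0,1]$ with $\mu([\alpha,1])\ge\eta$. An algorithm samples arms adaptively, observes rewards in $\{0,1\}$, and outputs an arm $i^*$. It *fails* if $p_{i^*}<\beta$.

For $u\in[0,1]$, define the *window* $B_u=[u,u+\gamma]\cap[0,1]$. An environment has *drift $\gamma$* if, whenever arm $i$ is sampled, the conditional mean of the reward given the history and all true means lies in $B_{p_i}$. The case $\gamma=0$ is the problem of [GS23] with known target quantile $\alpha$. We assume $\gamma<\varepsilon$; for $\gamma>\varepsilon$, a bad arm can imitate an arm of mean $\alpha$ forever.

The algorithm is given $\alpha,\beta,\eta,\gamma$. The optimal failure exponent is
$$E_N(\gamma)=-\log\ \inf_{\mathcal A}\ \sup\ \mathbb P[p_{i^*}<\beta],$$
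where $\mathcal A$ ranges over algorithms that use at most $N$ samples, and the supremum is over environments with drift $\gamma$. The result of [GS23] is
$$E_N(0)\sim \frac{c_{\alpha,\beta}N}{\log^2N},\qquad c_{\alpha,\beta}=\frac12\Big(\int_\beta^\alpha\frac{dx}{\sqrt{x(1-x)}}\Big)^2 .$$

Our first theorem treats constant drift.

**Theorem 1.1.** *Fix $\gamma\in(0,\varepsilon)$ and let $r=\lceil\varepsilon/\gamma\rceil-1$. With $V_r=V_r(\alpha,\gamma)>0$ the integral in (1.4),*
$$E_N(\gamma)\sim (r+1)\,(\ell V_r)^{1/(r+1)}\,(N/r)^{r/(r+1)}.$$
*Equivalently, as $\delta\to0$, the least fixed budget that achieves failure probability $\delta$ is*
$$(1+o(1))\,\frac{r}{(\ell V_r)^{1/r}}\Big(\frac{\log(1/\delta)}{r+1}\Big)^{1+1/r}.$$

The quantile $\eta$, which is absent from $c_{\alpha,\beta}$, now enters the leading constant. For example, if $\varepsilon/2\le\gamma<\varepsilon$, then $E_N(\gamma)\sim2\sqrt{\ell\,\mathrm{kl}(\alpha,\beta+\gamma)\,N}$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

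Section 2 shows that $O(\log(1/\delta))$ samples still suffice in expectation. Theorem 1.1 is therefore a polynomial separation between fixed budget and fixed confidence.

The second theorem locates the drift at which each part of the stationary result is lost.

**Theorem 1.2.** *Suppose $\sup_N\gamma_N<\varepsilon$. Then:*

1. *$E_N(\gamma_N)\sim c_{\alpha,\beta}N/\log^2N$ if and only if $\gamma_N=o(1/\log N)$.*
2. *$E_N(\gamma_N)=\Omega(N/\log^2N)$ if and only if $\gamma_N=O(1/\log N)$.*
3. *$E_N(\gamma_N)=N^{1-o(1)}$ if and only if $\gamma_N=o(1)$.*

Both theorems follow from the sharp bounds in Subsection 1.4.

**Remark.** For fixed $\gamma$, other bias models reduce to ours by relabeling the means. A two-sided bias of at most $\gamma/2<\beta$ corresponds to the thresholds $(\alpha-\gamma/2,\beta-\gamma/2)$. Replacing each reward with probability $\gamma$ by an adversary's bit corresponds to the thresholds $((1-\gamma)\alpha,(1-\gamma)\beta)$, provided $\gamma<(1-\gamma)\varepsilon$.

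In the latter model, if each arm's replacement bits are i.i.d., then the arms are stationary and [GS23] achieves an exponent of order $N/\log^2N$. The polynomial loss is thus caused by variation of the bias over time.

### 1.2 Further Notation

Throughout, $L=\log N$ and $\sigma(x)=\sqrt{x(1-x)}$. For a closed interval $B$, let $\mathrm{kl}(x,B)=\min_{v\in B}\mathrm{kl}(x,v)$. The minimum is attained at the point of $B$ nearest to $x$. It is convex in $x$, and it is at least $2\,\mathrm{dist}(x,B)^2$ by Pinsker's inequality. Put
$$\kappa(x,v)=\int_v^x\frac{dz}{\sigma(z)^2}\ \text{ for }x>v,\qquad \kappa(x,v)=0\ \text{ for }x\le v.$$
Then $\kappa(x,v)\ge4(x-v)_+$.

A *path* is a measurable $[0,1]$-valued function $y$ on an initial interval of $(0,\infty)$. For real $n>0$, set
$$I_n(y)=\min_{u\in[0,1]}\int_0^n\mathrm{kl}(y(t),B_u)\,dt,\qquad J_n(y)=\int_0^n\mathrm{kl}(y(t),[0,\beta+\gamma])\,dt.$$
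Here $I_n$ measures how unlikely it is that any arm produces the path, and $J_n$ measures the evidence that the arm is not bad. Since $\partial_x\mathrm{kl}(x,v)=\kappa(x,v)$ for $x>v$, Fubini's theorem gives
$$\int_0^n\mathrm{kl}(y(t),[0,v])\,dt=\int_v^1\kappa(x,v)\,\big|\{t\le n:y(t)\ge x\}\big|\,dx.\tag{1.1}$$
The same identity holds with $y(t)>x$.

Limits are taken as $N\to\infty$. Constants $C$ and implicit constants may depend on any parameter that has been held fixed.

### 1.3 Related Work

Quantile PAC guarantees for infinitely many arms were studied with fixed confidence in [AAKA18]. Grossman and Moshkovitz [GM16] proposed the fixed budget algorithm with a moving rejection threshold. They also identified arms of intermediate quality as the main obstacle. The closest work to ours is [GS23], which proved that the $\log^2N$ factor is necessary and found the constant $c_{\alpha,\beta}$. Other fixed budget results with many good arms include [dHCMC21, ZSSJ23]. The bounds just described concern stationary arms.

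For finitely many arms, [ABM19] treats contaminated rewards with fixed confidence, and the complexity there is linear in $\log(1/\delta)$. Recent work also considers a drift shared by all arms [ZKAKH26] and non-stationary linear bandits [MXJF26]. Infinitely many arms with decaying means are studied in [KVY22, KVY24], where the objective is regret. We know of no earlier fixed budget lower bound for our problem beyond the stationary one.

A staircase of exponents also arises in deterministic maximum finding with imprecise comparisons [AFHN15]. There, an error of $k$ times the imprecision costs $n^{1+2^{-\Theta(k)}}$ comparisons. Small errors accumulate in both problems, though the exponents and proofs differ.

We borrow three ideas.

- From the lower bound of [GS23], we take the idea of making every arm appear to deteriorate slowly.
- From [GM16, GS23], we take geometrically growing blocks and the idea of charging the time spent on rejected arms to an unlikely event. We use the exponential moment formulation of [GS23].
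- Our rejection rule is an empirical relative entropy test in the spirit of Hoeffding [Hoe65].

The new ingredients are the extremal paths under drift, the proofs that they are extremal, and a sequence of increasingly demanding tests that attains the constant in Theorem 1.1.

### 1.4 Detailed Overview of Main Results

Let $\gamma=\gamma_N$ with $\sup_N\gamma_N<\varepsilon$. After passing to a subsequence, one of the following two regimes applies. In each we define a benchmark exponent $R_N$.

#### Small Drift: $\gamma L\to\lambda\in[0,\infty)$

For $s>0$, let $k=k(s,\lambda)$ be the positive root of
$$(1-sk)e^{sk}+e^{-\lambda k}=1.\tag{1.2}$$
The left side equals $2$ at $k=0$ and is at most $1$ at $k=1/s$. For $k>0$ it strictly decreases in each of $k,s,\lambda$. Hence the root is unique and lies in $(0,1/s]$. It is continuous and strictly decreasing in $s$ and $\lambda$, and it tends to $\infty$ as $s\to0$. We may therefore define $c(\lambda)>0$ and $R_N$ by
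$$\int_\beta^\alpha k\big(\sqrt{2c(\lambda)}\,\sigma(x),\lambda\big)\,dx=1,\qquad R_N=\frac{c(\lambda)N}{L^2}.\tag{1.3}$$
The function $c(\lambda)$ is strictly decreasing. Since $k(s,0)=1/s$, we have $c(0)=c_{\alpha,\beta}$.

#### Large Drift: $\gamma L\to\infty$

For $A\le\alpha$ and $g>0$, put $x_0=\beta$ and define
$$V_j(A,g)=\int_{[\beta,A]^j}\prod_{i=1}^j\kappa(x_i,x_{i-1}+g)\,dx_1\cdots dx_j,\qquad \Phi_{A,g}(a)=\ell\sum_{j\ge1}\frac{V_j(A,g)}{a^j}.\tag{1.4}$$
We have $V_j(A,g)>0$ exactly when $jg<A-\beta$, so the sum is finite. Write $\Phi=\Phi_{\alpha,\gamma}$ and set
$$R_N=\min_{a>0}\{aN+\Phi(a)\}.\tag{1.5}$$

#### Matching Bounds in Both Regimes

The lower bound needs only a mild form of drift. A *type* consists of a true mean $p$ and a non-increasing sequence $(q_n)$ in $B_p$ with limit $p$. An arm of this type gives independent rewards, the $n$-th having mean $q_n$. A *decaying reservoir* is a finitely supported distribution on types, from which arms are drawn independently.

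**Theorem 1.3.** *In either regime there are decaying reservoirs, one for each $N$, whose true means are at most $\alpha$ and equal $\alpha$ with probability greater than $\eta$, such that every $N$-sample algorithm satisfies*
$$\mathbb P[p_{i^*}<\beta]\ge\exp(-(1+o(1))R_N).$$
*This holds even if the algorithm knows the reservoir.*

The $(1-\eta)$-quantile of these reservoirs is exactly $\alpha$. The bound therefore also applies to the PAC problem of [GS23] in which the quantile is not given. Our upper bound does use the value of $\alpha$.

**Theorem 1.4.** *In either regime there are $N$-sample algorithms such that, uniformly over all environments with drift $\gamma_N$,*
$$\mathbb P[p_{i^*}<\beta]\le\exp(-(1-o(1))R_N).$$

Thus $E_N(\gamma_N)\sim R_N$. Up to constant factors, one formula covers both regimes.

**Corollary 1.5.** *Fix $\gamma_0<\varepsilon$. For large $N$, uniformly in $\gamma\in[0,\gamma_0]$,*
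$$E_N(\gamma)\asymp \max_{j\ge1}\Big(\frac{N(\varepsilon-j\gamma)_+^2}{j^2}\Big)^{j/(j+1)}.\tag{1.6}$$

Here is the intuition for the power $r/(r+1)$. Imagine that the observed mean of every arm starts at $\alpha$ and drops by $\gamma$ after $q,q^2,\dots,q^r$ samples. For an arm sampled $n\ge q$ times, drift explains the latest drop, so only about the first $n/q$ samples need to be lucky. The whole run then has probability $e^{-O(N/q)}$. The output arm can also be bad if its first $q^r$ samples were lucky. Balancing $N/q$ against $q^r$ gives $N^{r/(r+1)}$.

## 2 The Fixed Confidence Setting

We first check that drift has little effect on the expected sample complexity. The procedure is the second stage of the fixed confidence algorithm of [GS23], with a shifted threshold.

**Proposition 2.1.** *For $\gamma<\varepsilon$ and $\delta\in(0,1)$, failure probability at most $\delta$ is achievable with at most $\frac2\eta\big\lceil\frac{2\log(2/\eta\delta)}{(\varepsilon-\gamma)^2}\big\rceil$ expected samples.*

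*Proof.* Sample successive arms $\lceil2\log(2/\eta\delta)/(\varepsilon-\gamma)^2\rceil$ times each. Output the first whose average is at least $(\alpha+\beta+\gamma)/2$.

Condition on all true means and the past. By the Azuma–Hoeffding inequality, an arm with $p_i<\beta$ is accepted with probability at most $\eta\delta/2$. An arm with $p_i\ge\alpha$ is rejected with probability at most $1/2$. Averaging over the i.i.d. means, the first $i$ arms are all rejected with probability at most $(1-\eta/2)^i$. The expected number of tested arms is thus at most $2/\eta$, and the failure probability is at most $(2/\eta)(\eta\delta/2)=\delta$. ∎

## 3 Lower Bound for Fixed Budget

We prove Theorem 1.3 by constructing one path that all arms can plausibly follow.

### 3.1 Decoy Paths

**Definition 3.1.** A non-increasing path $y:(0,N]\to[\beta,\alpha]$ is a *decoy of rate $a>0$* if every integer $1\le n\le N$ satisfies at least one of the following:

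- (a) $y=\alpha$ on $(0,n]$;
- (b) $y\ge\alpha-\gamma$ on $(0,n]$ and $\ell\le an$;
- (c) $I_n(y)+L^2\le an$.

**Lemma 3.2.** *Let $N$ be large in terms of $\alpha,\beta,\eta$, and let $y$ be a decoy of rate $a$. There is a decaying reservoir, with true means as in Theorem 1.3, for which every $N$-sample algorithm satisfies*
$$-\log\mathbb P[p_{i^*}<\beta]\le(1+L^{-1/2})\big(aN+J_N(y)\big)+2L^2 .$$

*Proof.* **The reservoir.** Put $x_n=\int_{n-1}^ny(t)\,dt$ and $u_0=\beta-N^{-2}$. For $u\in[u_0,\alpha]$, let *type $u$* have true mean $u$. For $n\le N$, its mean $q_n^u$ is the point of $B_u$ nearest to $x_n$. For $n>N$, set $q^u_n=u$. This sequence is non-increasing and lies in $[u_0,\alpha]$. By convexity,
$$S_n^u:=\sum_{t=1}^n\mathrm{kl}(x_t,q_t^u)\le\int_0^n\mathrm{kl}(y(t),B_u)\,dt.$$
Since $y$ takes values in $[\beta,\alpha]$, the minimum defining $I_n(y)$ is attained at some $u_n\in[\beta,\alpha]$. Thus, for $1\le n\le N$,
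$$S_n^{u_n}\le I_n(y),\qquad S_n^{u_0}\le J_N(y)+O(1/N).$$
Assign the following weights, adding them if types coincide.

| Type | $\alpha$ | $\alpha-\gamma$ | $u_0$ | each of $u_1,\dots,u_N$ |
|---|---|---|---|---|
| Weight | $\eta+1/N$ | $1-\eta-3/N$ | $1/N$ | $1/N^2$ |

**A reference law.** By conditioning on its randomness, we may assume the algorithm is deterministic. By relabeling arms in order of first use, we may assume it samples and outputs only arms $1,\dots,N+1$. Let $Q$ be the law under which all rewards are independent and the $n$-th reward of every arm has mean $x_n$.

Let $\Lambda^u_{i,n}$ be the log-likelihood ratio of $Q$ against type $u$ for the first $n$ rewards of arm $i$. Under $Q$ it is a sum of bounded independent terms. The $t$-th term has mean $\mathrm{kl}(x_t,q^u_t)$ and variance at most $C(x_t-q_t^u)^2\le C\,\mathrm{kl}(x_t,q^u_t)$. By Bernstein's inequality, with probability at least $1-N^{-4}$,
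$$\Lambda^u_{i,n}\le S_n^u+C\sqrt{S_n^uL}+CL\le(1+L^{-1/2})S_n^u+L^2/2.\tag{3.1}$$
There are $O(N^3)$ triples $(i,n,u)$ with $u$ in the reservoir. So (3.1) holds for all of them with $Q$-probability at least $1/2$. Call a transcript *typical* if it can arise on this event. Typical transcripts have total $Q$-probability at least $1/2$.

**Comparing likelihoods.** Fix a typical transcript, and consider an arm $i\ne i^*$ sampled $n\ge1$ times. We bound the log-ratio of the $Q$-likelihood of its rewards to their likelihood under the reservoir mixture.

- In case (a), types $\alpha$ and $\alpha-\gamma$ both agree with $Q$ on these samples. The log-ratio is at most $-\log(1-2/N)$.
- In case (b), type $\alpha-\gamma$ agrees with $Q$. The log-ratio is at most $\ell+O(1/N)\le an+O(1/N)$.
- In case (c), keep only type $u_n$. By (3.1), the log-ratio is at most $2L+(1+L^{-1/2})I_n(y)+L^2/2$.

In every case it is at most $(1+L^{-1/2})an+O(1/N)$. For the output arm, keep only the bad type $u_0$, with its weight $1/N$. This gives a log-ratio of at most $(1+L^{-1/2})J_N(y)+L^2$.

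The probability of a fixed transcript factors over arms under both laws, and the sample counts sum to at most $N$. Hence
$$\mathbb P[\text{transcript},\ p_{i^*}<\beta]\ge Q[\text{transcript}]\,e^{-(1+L^{-1/2})(aN+J_N(y))-L^2-O(1)}.$$
Summing over typical transcripts proves the lemma. ∎

### 3.2 Preliminary Lemmas on the Two Exponents

These estimates are also used in Section 4. From now on, $Z$ is an exponential random variable of mean $1$, so that $ne^{-Z}$ is uniform on $(0,n)$. The first lemma explains (1.2).

**Lemma 3.3.** *Let $k=k(s,\lambda)$, $m=sk$, and $\psi(z)=(z-m-\lambda k)_+-(m-z)_+$. Then*
$$\mathbb E\psi(Z)=0,\qquad\mathbb E\psi(Z)^2=m^2,\qquad\mathbb E[Z\psi(Z)]=k\big(sm+\lambda\,\mathbb E\psi_+(Z)\big)>0.$$

*Proof.* The positive and negative parts of $\psi$ satisfy $\mathbb E\psi_+=e^{-m-\lambda k}$ and $\mathbb E\psi_-=m-1+e^{-m}$. These are equal by (1.2). Also $\mathbb E\psi_+^2=2\mathbb E\psi_+$ and $\mathbb E\psi_-^2=m^2-2\mathbb E\psi_-$, which gives the second identity. The third follows from $z\psi=\psi^2+m\psi+\lambda k\psi_+$. ∎

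The remaining lemmas concern large drift.

**Lemma 3.4.** *Let $A,A'\le\alpha$ and $g,g'>0$. Suppose $\Delta=A-\beta-jg>0$ and $A'-\beta-jg'=\theta\Delta$ with $\theta\in(0,1]$. With constants depending only on $\alpha,\beta$,*
$$V_j(A,g)=e^{O(j)}(\Delta/j)^{2j},\tag{3.2}$$
$$V_j(A',g')\ge\Big(\theta^2e^{-C(j|g-g'|+1-\theta)}\Big)^jV_j(A,g).\tag{3.3}$$

*Proof.* Use the coordinates $z_i=x_i-x_{i-1}-g$. The integrand is supported on the simplex $z_i\ge0$, $\sum z_i\le\Delta$. Its $i$-th factor is
$$z_i\int_0^1\sigma(x_i-tz_i)^{-2}\,dt,$$
where every argument of $\sigma$ lies in $[\beta,\alpha]$. The integral of $\prod z_i$ over the simplex is $\Delta^{2j}/(2j)!$, which gives (3.2).

The map $z\mapsto\theta z$ sends this simplex onto the one for $(A',g')$. It moves each argument of $\sigma$ by at most $j|g-g'|+1-\theta$. Since $\log\sigma$ is Lipschitz on $[\beta,\alpha]$, (3.3) follows. ∎

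**Lemma 3.5.** *Under large drift, $R_N$ has the order of the right side of (1.6). In particular, $R_N=\Omega(\sqrt N)$ and $R_N=o(N/L^2)$.*

*Proof.* Write $V_j=V_j(\alpha,\gamma)$ and $U=\max_j(\ell V_jN^j)^{1/(j+1)}$. For all $a$ and $j$, we have $\max(aN,\ell V_ja^{-j})\ge(\ell V_jN^j)^{1/(j+1)}$. Hence $R_N\ge U$. Taking $a=2U/N$ gives $R_N\le2U+\sum_j2^{-j}U\le3U$. The first assertion now follows from (3.2).

The term $j=1$ in (1.6) is $\Omega(\sqrt N)$. Every nonzero term has $j\le1/\gamma=o(L)$ and is at most
$$CN^{1-1/(j+1)}j^{-2}\le \frac{CN}{L^2}\,(L/j)^2e^{-L/(2j)}.\tag{3.4}$$
This is $o(N/L^2)$ uniformly over such $j$. ∎

Next we show that small perturbations of $\Phi$ are absorbed by a small change in $a$.

**Lemma 3.6.** *Assume large drift, and fix $\rho,D_1>0$. For large $N$, all $a>0$, and all $0\le\xi\le D_1\sqrt a$,*
$$\Phi_{\alpha-2\xi,\gamma+\xi}(a)\ge\Phi((1+\rho)a)-N^{1/3},\tag{3.5}$$
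$$(L^2/\ell)\,\Phi_{\alpha-\gamma,\gamma}((1+\rho)a)\le\rho\,\Phi(a)+N^{1/3}.\tag{3.6}$$

*Proof.* Take $A=\alpha$ for (3.5) and $A=\alpha-\gamma$ for (3.6). At most $1/\gamma\le L$ indices $j$ have $V_j(A,\gamma)>0$. Those with $V_j(A,\gamma)a^{-j}<N^{1/4}$ are therefore covered by the error term $N^{1/3}$. For every other index, (3.2) gives
$$\Delta:=A-\beta-j\gamma\ge C^{-1}j\sqrt a\,N^{1/(8j)}.\tag{3.7}$$

For (3.5), apply (3.3) with $(A',g')=(\alpha-2\xi,\gamma+\xi)$. By (3.7) and $j\le1/\gamma$,
$$j\xi\le1-\theta=(j+2)\xi/\Delta\le CD_1e^{-\gamma L/8}=o(1).$$
Thus $V_j(A',g')\ge(1+\rho)^{-j}V_j(\alpha,\gamma)$ for large $N$. Summing gives (3.5).

For (3.6), fix $\theta<1$ so close to $1$ that $\theta^2e^{-C(1-\theta)}\ge(1+\rho)^{-1/2}$. In the integral $V_{j+1}(\alpha,\gamma)$, restrict to $x_j\le\alpha-\gamma-(1-\theta)\Delta$. The integral over $x_{j+1}$ is then $\mathrm{kl}(\alpha,x_j+\gamma)\ge2(1-\theta)^2\Delta^2$. So (3.3) gives
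$$V_{j+1}(\alpha,\gamma)\ge2(1-\theta)^2\Delta^2(1+\rho)^{-j/2}V_j(\alpha-\gamma,\gamma).$$
By (3.7) and the AM–GM inequality,
$$\frac{V_{j+1}(\alpha,\gamma)\,a^{-j-1}}{V_j(\alpha-\gamma,\gamma)\,((1+\rho)a)^{-j}}\ge C^{-1}N^{1/(4j)}(1+\rho)^{j/2}\ge e^{\Omega(\sqrt L)}.$$
This exceeds $L^2/(\rho\ell)$ for large $N$. Summing gives (3.6). ∎

Finally, $\Phi_{A,g}$ comes from a delay equation. Define $T=T_{A,g,a}$ on $[\beta,\infty)$ by $T(u)=0$ for $u\ge A$ and
$$aT(u)=\ell+\int_\beta^A\kappa(x,u+g)\,T(x)\,dx\qquad(\beta\le u<A).\tag{3.8}$$
The right side involves only $x>u+g$, so this determines $T$ downward from $A$ in steps of length $g$. On $[\beta,A)$ the function $T$ is continuous and non-increasing, and it equals $\ell/a$ when $u\ge A-g$. Repeated substitution of (3.8) gives
$$\int_\beta^A\kappa(x,\beta+g)\,T(x)\,dx=\Phi_{A,g}(a).\tag{3.9}$$
One should think of $T(u)$ as the time an extremal path takes to descend to level $u$.

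### 3.3 Proof of Theorem 1.3 for Small Drift

Fix $c>c(\lambda)$ and write $k(x)=k(\sqrt{2c}\,\sigma(x),\lambda)$. Then $\tau_*:=\int_\beta^\alpha k(x)\,dx<1$. Define $X(\tau)$ by $\int_{X(\tau)}^\alpha k(x)\,dx=\tau$ for $\tau\in[0,\tau_*]$, and extend $X$ by constants to $\mathbb R$. Our decoy is
$$y(t)=X\Big(\frac{\log(t/L^5)}L\Big).$$
It equals $\beta$ after time $L^5N^{\tau_*}$, so $J_N(y)=o(N/L^2)$. Condition (a) holds for $n\le L^5$.

For $n>L^5$, put $x=y(n)$ and $s=\sqrt{2c}\,\sigma(x)$. Take $k,m,\psi$ from Lemma 3.3, and let $u=y(ne^{-m})$. All estimates below are uniform in $n$.

The function $z\mapsto Ly(ne^{-z})$ is non-decreasing and $C$-Lipschitz. On $[0,\sqrt L]$ we have $y(ne^{-z})=x+o(1)$, so the Lipschitz constant there is at most $1/k+o(1)$. Considering $z<m$ and $z\ge m$ separately, and using $\gamma L\to\lambda$, we obtain
$$L\,\mathrm{dist}\big(y(ne^{-z}),B_u\big)\le|\psi(z)|/k+o(1)(1+z)\qquad(0\le z\le\sqrt L).$$
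In this range, $\mathrm{kl}(y,B_u)\le(1+o(1))\,\mathrm{dist}(y,B_u)^2/(2\sigma(x)^2)$ by Taylor's theorem. Outside it the divergence is bounded, and $\mathbb P[Z>\sqrt L]=o(L^{-2})$. Therefore
$$\frac{I_n(y)}n\le\mathbb E\,\mathrm{kl}\big(y(ne^{-Z}),B_u\big)\le\frac{m^2/k^2+o(1)}{2\sigma(x)^2L^2}=\frac{c+o(1)}{L^2}.$$
Since $L^2=o(n/L^2)$, condition (c) holds with $a=(c+o(1))/L^2$. Apply Lemma 3.2 and let $c\downarrow c(\lambda)$ slowly with $N$. ∎

### 3.4 Proof of Theorem 1.3 for Large Drift

Let $a_*$ attain (1.5). Fix $\rho>0$ and put $a=(1+\rho)a_*$. The function
$$\widehat T=T_{\alpha,\gamma,a}+(L^2/\ell)\,T_{\alpha-\gamma,\gamma,a}$$
is non-increasing and right-continuous, and it vanishes on $[\alpha,\infty)$. By (3.8), for $u\ge\beta$,
$$a\widehat T(u)=\ell\,\mathbf 1_{u<\alpha}+L^2\,\mathbf 1_{u<\alpha-\gamma}+\int_\beta^\alpha\kappa(x,u+\gamma)\widehat T(x)\,dx.\tag{3.10}$$
Set $y(t)=\min\{u\ge\beta:\widehat T(u)\le t\}$. For $x\ge\beta$, we have $y(t)>x$ if and only if $t<\widehat T(x)$.

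We check that $y$ is a decoy of rate $a$. Given $n$, let $u=y(n)$, so that $\widehat T(u)\le n$. If $u=\alpha$, then (a) holds. If $\alpha-\gamma\le u<\alpha$, then (3.10) gives (b). If $u<\alpha-\gamma$, then $y\ge u$ on $(0,n]$, so (1.1) and (3.10) give
$$I_n(y)\le\int_0^n\mathrm{kl}(y(t),[0,u+\gamma])\,dt\le\int_\beta^\alpha\kappa(x,u+\gamma)\widehat T(x)\,dx\le an-L^2 .$$
This is (c).

By (1.1), (3.9) and (3.6),
$$J_N(y)\le\Phi(a)+(L^2/\ell)\,\Phi_{\alpha-\gamma,\gamma}(a)\le(1+\rho)\Phi(a_*)+N^{1/3}.$$
Hence $aN+J_N(y)\le(1+\rho)R_N+N^{1/3}$. Apply Lemma 3.2, recall that $R_N=\Omega(\sqrt N)$, and let $\rho\to0$ slowly. ∎

## 4 A Matching Algorithm with Fixed Budget

We now prove Theorem 1.4. One algorithm serves in both regimes. After an initial screening, it rejects an arm only when the rewards vary more than drift can plausibly explain.

### 4.1 The Algorithm

Fix $\rho\in(0,1/10)$ and an integer $K\ge1$, and put $M=\lfloor\rho N/K\rfloor$. A constant $D=D(\rho,\eta)$ is chosen in Lemma 4.1. Given a rate $a$, divide the first $M$ samples of an arm into blocks ending at
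$$b_0=\lfloor(1-\rho)\ell/a\rfloor,\qquad b_{j+1}=\min\{M,\lfloor(1+\rho)b_j\rfloor\},$$
stopping when $M$ is reached. We only use rates with $a\to0$ and $aN\to\infty$. Thus for large $N$,
$$(1-2\rho)\ell/a\le b_0<M,\qquad b_j\ge b_0(1+\rho/2)^{j-1}.$$
The *empirical path* $y(t)$ of an arm is its average reward over the block containing $t$.

> **Algorithm 1: $\mathrm{Test}(a)$, applied to one arm.**
> 1. Sample the first block. Reject if its average is below $\alpha-D\sqrt a$.
> 2. For $j=1,2,\dots$, sample block $j$. Reject if $(1-\rho)I_{b_j}(y)>(1+\rho)ab_j+D$.
> 3. Accept if all $M$ samples are taken without a rejection.

> **Algorithm 2: search with rates $a_1\ge\dots\ge a_K>0$.**
> 1. For $j=1,\dots,K$, apply $\mathrm{Test}(a_j)$ to new arms until one is accepted.
> 2. Stop when step 1 finishes or $N$ samples have been used.
> 3. Output the most recently accepted arm, or arm $1$ if there is none.

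The first lemma shows that late rejections are unlikely for every arm.

**Lemma 4.1.** *There is $D=D(\rho,\eta)$ such that the following holds for large $N$, conditionally on all true means and the history before the test. If $\mathrm{Test}(a)$ uses $\nu$ samples of an arm with true mean $p$, then*
$$\mathbb E[e^{a\nu}\mathbf 1_{\rm reject}]\le\varphi(p):=e^{(1-\rho)\ell}\,\mathbf 1_{p<\alpha}+1-e^{-\rho\ell}.$$
*If $p<\beta$ and every accepted path has $J_M(y)\ge J$, then $\mathbb P[{\rm accept}]\le N^Ce^{-(1-\rho)J}$.*

Note that $\int\varphi\,d\mu\le1$, because $\mu([0,\alpha))\le e^{-\ell}$.

*Proof.* For the analysis, extend the arm's rewards to length $M$ by independent samples of mean $p$ if the test stops early. Consider a block of length $n$ with average $\bar x$. Given the past, the Chernoff bounds on the two sides of $B_p$ give
$$\mathbb P[n\,\mathrm{kl}(\bar x,B_p)\ge z]\le2e^{-z}\qquad(z>0).$$
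These bounds require only that each conditional mean lies in $B_p$. Integrating gives $\mathbb E\,e^{(1-\rho)n\,\mathrm{kl}(\bar x,B_p)}\le2/\rho$. Hence
$$\mathbb E\exp\Big((1-\rho)\int_0^{b_j}\mathrm{kl}(y(t),B_p)\,dt\Big)\le(2/\rho)^{j+1}.\tag{4.1}$$

The integral in (4.1) is at least $I_{b_j}(y)$. By Markov's inequality, rejections in step 2 contribute at most
$$e^{-D}\sum_{j\ge1}(2/\rho)^{j+1}e^{-\rho ab_j}$$
to $\mathbb E[e^{a\nu}\mathbf 1_{\rm reject}]$. The sum is bounded in terms of $\rho$ and $\eta$, since $ab_j\ge(\ell/2)(1+\rho/2)^{j-1}$.

Step 1 always contributes at most $e^{(1-\rho)\ell}$. If $p\ge\alpha$, it contributes at most $e^{\ell-2b_0D^2a}\le e^{\ell-\ell D^2}$. Taking $D$ large proves the first claim.

If $p<\beta$, the integral in (4.1) with $b_j=M$ is at least $J_M(y)$. There are $O(L)$ blocks, so Markov's inequality proves the second claim. ∎

**Lemma 4.2.** *Suppose every path accepted by $\mathrm{Test}(a_j)$ has $J_M(y)\ge J^{(j)}$. Put $J^{(0)}=0$ and $a_{K+1}=0$. Then Algorithm 2 fails with probability at most*
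$$N^C\exp\Big(-(1-\rho)\min_{0\le j\le K}\big\{J^{(j)}+a_{j+1}N\big\}\Big).$$

*Proof.* The *record* of a run consists of the number of completed tests and the set of accepted arms. There are at most $N^C$ records, since $K$ is fixed. A record determines the rate used for each completed test.

Fix a record with $j$ acceptances, and let $F$ be the event that the run has this record and fails. Let $\Pi$ be the product of the factors $e^{a\nu}$ over its rejected arms. Condition on all true means and apply Lemma 4.1 to the tests successively. We use the first bound for rejected arms and the second for the last accepted arm, if there is one. Both bounds remain valid when a test is cut off by the budget, since it then neither accepts nor rejects. This gives
$$\mathbb E[\Pi\,\mathbf 1_F\mid(p_i)]\le N^Ce^{-(1-\rho)J^{(j)}}\prod_{i\text{ rejected}}\varphi(p_i).$$
The product has expectation at most $1$, because the $p_i$ are i.i.d. and the record is fixed.

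If $j<K$, the budget was exhausted. Rejected arms then used at least $N-KM\ge(1-\rho)N$ samples, all at rates at least $a_{j+1}$. So $\Pi\ge e^{(1-\rho)a_{j+1}N}$ on $F$. This also holds trivially for $j=K$. Dividing and summing over records proves the lemma. ∎

The remaining task is deterministic: we must bound $J_M$ from below on accepted paths. Since $I_n$ is non-decreasing in $n$ and $(1+\rho)^2/(1-\rho)\le1+4\rho$, every accepted path satisfies
$$y\ge\alpha-D\sqrt a\ \text{ on }(0,b_0],\qquad I_n(y)\le(1+4\rho)an+2D\ \text{ for all real }n\in[b_0,M].\tag{4.2}$$

### 4.2 Analysis of Algorithm 2 for Small Drift

**Lemma 4.3.** *Assume small drift. Let $a=c/L^2$ with $c>0$ fixed and $c_1:=(1+4\rho)c<c(\lambda)$. Then every accepted path has $J_M(y)=\Omega(N)$.*

*Proof.* For $\tau\le\log M$, put $Y_\tau=y(e^{\tau-Z})$ and $\bar y(\tau)=\mathbb EY_\tau$, where expectations are over $Z$ only. Thus $\bar y(\tau)$ is the average of $y$ on $(0,e^\tau]$, and it is continuous in $\tau$. We show that it cannot descend to $\beta$ by time $\log M$. All estimates are uniform over accepted paths.

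**Step 1: the early phase.** Let $n=e^\tau\in[b_0,M]$, let $u$ attain $I_n(y)$, and put $d=\mathrm{dist}(Y_\tau,B_u)$. Since $b_0\asymp L^2$, (4.2) gives $I_n(y)/n=O(L^{-2})$. Pinsker's inequality and $\gamma=O(1/L)$ then give
$$\|d\|_2+|u-\bar y(\tau)|+\|Y_\tau-\bar y(\tau)\|_2=O(1/L).\tag{4.3}$$
For $0\le h\le1$, we have $\bar y(\tau-h)=\mathbb E[Y_\tau\mid Z\ge h]=\bar y(\tau)+O(1/L)$. Iterating from $\log b_0$ to $\tau_0=3\log L$ gives $\bar y(\tau_0)\ge\alpha-o(1)$. For $\tau\ge\tau_0$, the constant in (4.2) is negligible, so
$$\mathbb E\,\mathrm{kl}(Y_\tau,B_u)\le(c_1+o(1))/L^2.\tag{4.4}$$

**Step 2: a local speed limit.** Fix $c_2\in(c_1,c(\lambda))$ and write $k(x)=k(\sqrt{2c_2}\,\sigma(x),\lambda)$. Then $\int_\beta^\alpha k(x)\,dx>1$. We can therefore fix levels $\alpha>v_0>\dots>v_P>\beta$ such that
$$\sum_{i=1}^Pk(v_i)(v_{i-1}-v_i)>1,\qquad c_1\sigma(x)^2\le c_2\sigma(v_i)^2\ \text{ for }x\in[v_i,v_{i-1}].\tag{4.5}$$

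Fix $i$, put $s=\sqrt{2c_2}\,\sigma(v_i)$, and take $k,m,\psi$ from Lemma 3.3. Suppose $\tau\ge\tau_0$ and $\bar y(\tau)\in[v_i,v_{i-1}]$. Since $\mathbb E\psi(Z)=0$,
$$\mathbb E[\psi(Z)Y_\tau]=\mathbb E[\psi(Z)(Y_\tau-u)]\le\gamma\,\mathbb E\psi_+(Z)+\mathbb E\big[|\psi(Z)|\,d\big].$$
By (4.3), the event $d>L^{-1/2}$ has probability $O(1/L)$. Its contribution to the last term is $o(1/L)$, by Cauchy–Schwarz and the integrability of $\psi(Z)^2$.

Off this event, $Y_\tau$ and $B_u$ lie within $o(1)$ of $\bar y(\tau)$. Hence $d^2\le(2\sigma(\bar y(\tau))^2+o(1))\,\mathrm{kl}(Y_\tau,B_u)$ there. By (4.4) and (4.5), this part of $d$ has $2$-norm at most $(s+o(1))/L$. Cauchy–Schwarz and Lemma 3.3 now give
$$\mathbb E[\psi(Z)Y_\tau]\le\frac{\lambda\,\mathbb E\psi_+(Z)+sm+o(1)}L=\frac{\mathbb E[Z\psi(Z)]+o(1)}{kL}.\tag{4.6}$$

The left side is the rate of descent of a smoothed version of $y$. Indeed, let
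$$H(z)=\int_z^\infty\psi(w)e^{-w}\,dw,\qquad F(\tau)=\int_{-\infty}^\tau H(\tau-w)\,y(e^w)\,dw.$$
We have $H(0)=0$, $|H(z)|\le C(1+z)e^{-z}$, and $\int_0^\infty H=\mathbb E[Z\psi(Z)]$. Differentiation and (4.3) give, respectively,
$$F'(\tau)=-\mathbb E[\psi(Z)Y_\tau],\qquad F(\tau)=\mathbb E[H(Z)e^ZY_\tau]=\mathbb E[Z\psi(Z)]\,\bar y(\tau)+O(1/L).$$
Consider an interval after $\tau_0$ on which $\bar y$ passes from $v_{i-1}$ to $v_i$ while staying between them. Integrating (4.6) shows that its length is at least
$$\big(k(v_i)(v_{i-1}-v_i)-o(1)\big)L.$$

**Step 3: summing the crossing times.** Suppose $\bar y(\log M)\le v_P$. Since $\bar y(\tau_0)>v_0$, such an interval exists for each $i$. It ends at the first visit to $v_i$ after $\tau_0$ and starts at the last preceding visit to $v_{i-1}$. These intervals have disjoint interiors. By (4.5), their total length exceeds $L\ge\log M$ for large $N$, a contradiction.

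Hence $\bar y(\log M)>v_P$. Convexity gives $J_M(y)\ge2M(v_P-\beta-\gamma)^2=\Omega(N)$. ∎

*Proof of Theorem 1.4 for small drift.* Take $K=1$ and $a_1=c/L^2$ with $c=c(\lambda)/(1+5\rho)$. By Lemmas 4.2 and 4.3, the failure probability is at most $N^C\exp(-(1-\rho)cN/L^2)$ for large $N$. Let $\rho\to0$ slowly. ∎

### 4.3 Analysis of Algorithm 2 for Large Drift

Here we compare an accepted path with the solution of (3.8). A long stretch of high rewards rules out low windows. That forces a still longer stretch of rewards at a slightly lower level.

**Lemma 4.4.** *Assume large drift, and let $R_N/K\le aN\le R_N$. For large $N$, every path accepted by $\mathrm{Test}(a)$ satisfies*
$$J_M(y)\ge R_N-aN-10\rho R_N.$$

*Proof.* By Lemma 3.5, $a\to0$ and $aN\to\infty$. Fix $D_1\ge D$ with
$$D_1^2\ge\max\{1+2D/\ell,\ 2K^2\}/\rho,$$
and set
$$\xi=D_1\sqrt a,\qquad A=\alpha-2\xi,\qquad g=\gamma+\xi,\qquad\tilde a=(1+6\rho)a,\qquad T=T_{A,g,\tilde a}.$$
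For large $N$ we have $\beta+g<A$ and $\ell/\tilde a\le b_0$. Also $(1-\rho)\tilde a\ge(1+4\rho)a$. By (4.2), $y\ge A+\xi$ on $(0,b_0]$.

We claim that for every $u\in[\beta,A)$ with $T(u)\le M$,
$$\big|\{t\le T(u):y(t)\ge u\}\big|\ge(1-\rho)T(u).\tag{4.7}$$

We use downward induction on $u$ in steps of length $g$. Put $n=T(u)$. If $n\le b_0$, the claim follows from the bound on the first block. This covers all $u\ge A-g$.

Otherwise $u+g<A$. Every $x\in[u+g,A)$ has $T(x)\le n$, so it satisfies (4.7) by induction. Apply (1.1), using the induction hypothesis for these $x$ and the first block for $x\in[A,A+\xi]$. This gives
$$\begin{aligned}
\int_0^n\mathrm{kl}(y(t),[0,u+g])\,dt
&\ge(1-\rho)\int_\beta^A\kappa(x,u+g)T(x)\,dx+b_0\int_A^{A+\xi}4(x-A)\,dx\\
&=(1-\rho)(\tilde an-\ell)+2b_0\xi^2\\
&\ge(1+4\rho)an-\ell+\ell D_1^2\\
&>I_n(y).
\end{aligned}$$
The last step uses (4.2) and the choice of $D_1$.

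A window $B_w$ attaining $I_n(y)$ therefore cannot be contained in $[0,u+g]$. Hence $w>u+\xi$. Pinsker's inequality, (4.2) and $an\ge\ell/2$ now give
$$2\xi^2\,\big|\{t\le n:y(t)<u\}\big|\le I_n(y)\le2(1+2D/\ell)\,an\le2\xi^2\rho n.$$
This proves (4.7).

Suppose first that $T(\beta+g)>M$. By continuity, some $u\in(\beta+g,A)$ has $T(u)=M$. Then (4.7) and Pinsker's inequality give
$$J_M(y)\ge2\xi^2(1-\rho)M\ge D_1^2aM\ge R_N.$$

Suppose instead that $T(\beta+g)\le M$. Then (1.1), (4.7) and (3.9) give
$$J_M(y)\ge\int_0^M\mathrm{kl}(y(t),[0,\beta+g])\,dt\ge(1-\rho)\Phi_{A,g}(\tilde a).$$
By (3.5) and the definition (1.5) of $R_N$,
$$\Phi_{A,g}(\tilde a)\ge R_N-(1+\rho)\tilde aN-N^{1/3}\ge R_N-aN-9\rho R_N.$$
Here we used $(1+\rho)\tilde a\le(1+8\rho)a$ and $N^{1/3}=o(R_N)$. The lemma follows in both cases. ∎

*Proof of Theorem 1.4 for large drift.* Run Algorithm 2 with
$$a_j=\frac{K-j+1}K\cdot\frac{R_N}N.$$
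For $1\le j\le K$, Lemma 4.4 gives $J^{(j)}+a_{j+1}N\ge(1-1/K-10\rho)R_N$. For $j=0$, the same quantity equals $R_N$. By Lemma 4.2, the failure probability is at most
$$N^C\exp\big(-(1-\rho)(1-1/K-10\rho)R_N\big).$$
The factor $N^C$ is negligible because $R_N=\Omega(\sqrt N)$. Let $\rho\to0$ and $K\to\infty$ slowly. ∎

### 4.4 Deducing the Explicit Rates

We now know that $E_N(\gamma_N)\sim R_N$ in both regimes.

*Proof of Theorem 1.1.* For fixed $\gamma$, the last nonzero term of $\Phi$ has index $r$. Thus $\Phi(a)\ge\ell V_ra^{-r}$ for all $a$, and the two sides are asymptotic as $a\to0$. The function $aN+\ell V_ra^{-r}$ is minimized at $a=(r\ell V_r/N)^{1/(r+1)}$, which tends to $0$. Hence
$$R_N\sim(r+1)(\ell V_r)^{1/(r+1)}(N/r)^{r/(r+1)}.$$
Since $E_N(\gamma)$ is non-decreasing in $N$, inverting this relation gives the sample complexity. ∎

*Proof of Corollary 1.5.* If uniformity failed, it would fail along a subsequence lying in one of the two regimes. Lemma 3.5 handles large drift. Under small drift, $R_N\asymp N/L^2$. The right side of (1.6) has the same order. The estimate (3.4) is valid for every $j$ and gives the upper bound. The choice $j=\lfloor\varepsilon L/(2\lambda+2)\rfloor$ gives the lower bound. ∎

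*Proof of Theorem 1.2.* Along any subsequence with $\gamma_NL\to\lambda\in[0,\infty]$, the ratio $E_N(\gamma_N)L^2/N$ tends to $c(\lambda)$, where $c(\infty)=0$ by Lemma 3.5. The function $c$ is strictly decreasing, is positive for finite $\lambda$, and equals $c_{\alpha,\beta}$ at $0$. This proves the first two assertions.

If $\gamma_N\to0$, then (1.6) gives $E_N(\gamma_N)=\Omega(N^{j/(j+1)})$ for every fixed $j$, and also $E_N(\gamma_N)=O(N)$. If $\gamma_N$ stays bounded away from $0$ along a subsequence, only boundedly many $j$ contribute to (1.6), so $E_N(\gamma_N)\le N^{1-\Omega(1)}$ there. This proves the third assertion. ∎

## References

- **[AAKA18]** M. Aziz, J. Anderton, E. Kaufmann, J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. ALT 2018. arXiv:1803.04665.
- **[ABM19]** J. Altschuler, V.-E. Brunel, A. Malek. Best arm identification for contaminated bandits. JMLR, 2019. arXiv:1802.09514.
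- **[AFHN15]** M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911. Preliminary version in ICALP 2009.
- **[dHCMC21]** R. de Heide, J. Cheshire, P. Ménard, A. Carpentier. Bandits with many optimal arms. NeurIPS 2021. arXiv:2103.12452.
- **[GM16]** O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. FOCS 2016. arXiv:1509.08123.
- **[GS23]** X.-Y. Gong, M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
- **[Hoe65]** W. Hoeffding. Asymptotically optimal tests for multinomial distributions. Annals of Mathematical Statistics 36, 1965.
- **[KVY22]** J. Kim, M. Vojnovic, S.-Y. Yun. Rotting infinitely many-armed bandits. ICML 2022. arXiv:2201.12975.
- **[KVY24]** J. Kim, M. Vojnovic, S.-Y. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. arXiv:2404.14202.
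- **[MXJF26]** L. Maynard-Zhang, Z. Xiong, K. Jamieson, M. Fazel. On the complexity of best-arm identification in non-stationary linear bandits. arXiv:2603.10346.
- **[ZKAKH26]** L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488.
- **[ZSSJ23]** Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML 2023. arXiv:2210.16913.
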